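# A probability-one path to K-K-T points of bounded multiobjective problems with equilibrium constraints under linear independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a smooth interior path for the complementarity reformulation of a multiobjective program with equilibrium constraints. We assume that this reformulation has $C^2$ data, that its smoothed feasible sets are uniformly bounded and satisfy linear independence, and that MPEC-LICQ holds. For a large fixed penalty parameter and almost every point of an explicit starting set, all limit points of the path are K-K-T (strongly stationary) points. No normal cone condition, connectedness, monotonicity or strict complementarity is needed. For analytic or semialgebraic data the path has finite length. The path is an integral curve of an explicit vector field, and a degree argument shows that the usual type of homotopy map cannot have only K-K-T points as its terminal zeros.

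*Key words and phrases.* Homotopy method, normal cone condition, multiobjective optimization, equilibrium constraints, strong stationarity.

## 1. Introduction

Let $f,g,G,F$ map $\mathbb R^{n+m}$ into $\mathbb R^p,\mathbb R^s,\mathbb R^l,\mathbb R^m$, respectively, with $l\ge1$. The multiobjective optimization problem with equilibrium constraints (MOPEC) is

$$\min f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad y\in S(x).\tag{1}$$

Here $C(x)=\{y:G(x,y)\le0\}$, and $S(x)$ consists of those $y\in C(x)$ for which $F(x,y)^T(y'-y)\ge0$ for all $y'\in C(x)$. We always take $f,g,F\in C^r$ and $G\in C^{r+1}$ with $r\ge2$. Optimality conditions for (1) were given by Ye and Zhu [20].

Probability-one homotopies [4] have been applied to multiobjective programs with ordinary constraints in [14, 18, 22], typically under a normal cone condition or a variant of it. In 2017, Zhang, Zhang and Liu [21] treated (1). Their main result, Theorem 4.4, asserts that a smooth path leads from almost every interior point to the solutions of a K-K-T system. Its hypotheses are:

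- convexity of $G_i(x,\cdot)$ (A1) and a positive definiteness condition (A2);
- linear independence on the smoothed feasible sets for $t\in(0,1]$ (A3);
- nonemptiness, boundedness and connectedness of these sets (A4);
- the normal cone condition (A5).

The proof also uses (A3) at $t=0$, which forces strict complementarity at every feasible point. Without some hypothesis at $t=0$ the assertion fails (Example 5.3).

For one objective, degenerate points have been studied extensively under MPEC-LICQ, which is a generic condition [16]. In 2001, Scholtes [15] obtained C-stationary limits of a regularization, and strongly stationary limits under second-order conditions and upper-level strict complementarity. Hu and Ralph [7] analysed penalty methods in 2004. In 2007, Anitescu, Tseng and Wright [2] showed that second-order points of a product penalty problem become exactly complementary near a feasible accumulation point. The regularization of Lämmel and Shikhman [10], from 2026, has M-stationary limits, which are strongly stationary if the biactive multipliers do not vanish.

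Other methods search among branches. Nurkanović and Leyffer [13] reach B-stationary points under the weaker MPEC-MFCQ by solving combinatorial subproblems. Hu et al. [8] sample branches at random for linear and quadratic problems. For vanishing constraints, Hansknecht et al. [6] switch between gradient flows.

In this paper we remove (A1), (A2), (A5) and connectedness from the theorem of [21], and we require only MPEC-LICQ at $t=0$. For a large penalty parameter and almost every start, one smooth path has only strongly stationary limit points, with positive weights chosen in advance (Theorem 4.7). No branch is selected and no second-order subproblem is solved. Feasibility of the limit points is part of the conclusion.

Our setting differs from [21] in two ways. The path solves a differential equation instead of being the zero curve of a fixed map; Proposition 5.5 gives the reason. Also, "almost every" refers to an open subset of the lower-level stationarity manifold which contains the starting points of [21].

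Several ingredients are known. The negative curvature of the product penalty near degenerate points is the mechanism of [2, 7], which are the closest earlier works. Our field $d$ is a variant of the feasible descent fields in [1, 9, 19]. Excluding unstable limits by the center-stable manifold theorem is standard [11]. That argument, however, concerns convergent trajectories, and descent trajectories of smooth functions need not converge. The new step is to switch off the descent field near infeasible critical points and move only in explicit directions of negative curvature. This forces convergence whenever there is an infeasible limit point, without a Łojasiewicz inequality (Lemma 4.5).

Section 2 gives the reformulation and the assumptions, and Section 3 collects definitions and quoted results. The path is constructed and analysed in Section 4. Section 5 contains an algorithm that finds the penalty parameter, followed by examples. Section 6 concludes.

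## 2. Preparation

Gradients are written as columns, and $e=(1,\dots,1)^T$. For $\theta=(x,y,u)\in\mathbb R^{n+m+l}$ put

$$v=-G(x,y),\qquad L=F(x,y)+\nabla_yG(x,y)u,\qquad c=(-g,u,v),$$

$$\tau_i=u_iv_i,\qquad t(\theta)=\frac1l\sum_{i=1}^l\tau_i .$$

As in [21], we study the reformulation

$$\min f(\theta)\quad\text{s.t.}\quad c(\theta)\ge0,\quad L(\theta)=0,\quad\tau(\theta)=0.\tag{2}$$

If each $G_i(x,\cdot)$ is convex, feasible points of (2) project to feasible points of (1). Under the lower-level Slater condition, all feasible points of (1) arise in this way. Our results concern (2) and use neither property.

The smoothed feasible sets are

$$\Omega_2(t)=\{\theta:c\ge0,\ L=0,\ \tau=te\},\qquad\Omega_1(t)=\{\theta\in\Omega_2(t):g<0\}.$$

Fix $t_0>0$ and a closed ball $B$, and define the compact set
$$\Omega=B\cap\bigcup_{0\le t\le t_0}\Omega_2(t).$$

**Assumption 1.**

- **(B1)** $\Omega$ is nonempty and lies in $\operatorname{int}B$.
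- **(B2)** At each $\theta\in\Omega$ with $t(\theta)>0$, the gradients of the active $g_j$ and the columns of $\nabla L$ and $\nabla\tau$ are linearly independent.
- **(B3)** (MPEC-LICQ) At each $\theta\in\Omega$ with $t(\theta)=0$, the gradients of the active $c_j$ and the columns of $\nabla L$ are linearly independent.

**Remark 1.** Take $t_0=1$. Condition (B1) holds for a large ball if the sets $\Omega_2(t)$ are nonempty and uniformly bounded, which is how (A4) is used in [21]. Condition (B2) is then (A3).

If (A3) also holds at $t=0$, then $\nabla\tau_i\neq0$ there. Hence $u_i+v_i>0$, and $\nabla\tau_i$ is a nonzero multiple of the gradient of the active member of the pair. So (B3) holds in that case.

## 3. Some definitions and properties

Let $\Lambda^{++}=\{\lambda\in\mathbb R^p:\lambda>0,\ \sum_k\lambda_k=1\}$.

**Definition 3.1.** A point $\theta\in\Omega_2(0)$ is a *K-K-T point with weight* $\lambda\in\Lambda^{++}$ if there are $w,\mu,\beta$ such that

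$$\nabla f\,\lambda+\nabla\tau\,w-\nabla c\,\mu-\nabla L\,\beta=0,\qquad\mu\ge0,\qquad\mu^Tc=0.\tag{3}$$

This is equivalent to strong stationarity for $\lambda^Tf$; see [5]. It implies $\xi^T\nabla f\,\lambda\ge0$ for every tangent direction $\xi$ of $\Omega_2(0)$. If $u+v>0$, the multipliers of $u\ge0$ and $v\ge0$ can be absorbed into $w$, and (3) becomes the K-K-T system of [21].

Define

$$A=(\nabla c,\nabla L),\qquad J=A^TA+\operatorname{diag}(c,0),\qquad O=\{\theta:J(\theta)\text{ is positive definite}\}.$$

The set $O$ is open, and $\nabla L$ has full column rank on it. Thus $M=\{\theta\in O:L=0\}$ is a $C^r$ manifold. "Almost every" refers to its surface measure.

**Lemma 3.2.** *Under (B2) and (B3), $\Omega\subset O$.*

*Proof.* For $z=(\mu,\beta)$ we have $z^TJz=|Az|^2+\sum_jc_j\mu_j^2$. Suppose this vanishes at a point of $\Omega$. Then $Az=0$ and $\mu_j=0$ for inactive $j$. When $t>0$, only constraints $g_j$ can be active. So (B2) or (B3) gives $z=0$. ∎

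**Lemma 3.3** (Unstable zeros). *Let $V$ be a $C^1$ vector field on a $C^2$ submanifold of a Euclidean space. The points whose forward orbits converge to a zero of $V$ at which the linearization has an eigenvalue with positive real part form a null set.*

*Proof.* Apply the center-stable manifold theorem [17, Theorem III.7] to the time-one map. Each such zero has a neighborhood such that the points whose forward orbits stay in it lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all such zeros. The set in question is therefore contained in countably many preimages of null sets under the time-$k$ maps, $k\in\mathbb N$. These maps are diffeomorphisms onto their images. ∎

**Lemma 3.4** (Łojasiewicz inequality; see [3]). *Let $\Phi$ be real analytic, or $C^1$ and semialgebraic. For each $\bar z$ there are $C>0$ and $\vartheta\in(0,1)$ such that $|\Phi(z)-\Phi(\bar z)|^\vartheta\le C|\nabla\Phi(z)|$ near $\bar z$.*

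**Lemma 3.5** (Leray–Schauder continuation; see [12]). *Let $Y\subset\mathbb R^k$ be open, and let $H:Y\times[b_0,b_1]\to\mathbb R^k$ be continuous with compact zero set. If $\deg(H(\cdot,b_0),Y,0)\ne0$, then some connected set of zeros meets both $Y\times\{b_0\}$ and $Y\times\{b_1\}$.*

## 4. Main results

Fix $\lambda\in\Lambda^{++}$ and $\rho\ge1$. With $t=t(\theta)$, set

$$\varphi=\lambda^Tf,\qquad Q_\rho=\sum_i\tau_i+\rho|\tau-te|^2,\qquad\Psi=\varphi+\rho Q_\rho .$$

The second term of $Q_\rho$ keeps the path close to the sets $\Omega_2(t)$, so $t(\theta)$ plays the role of the homotopy parameter. We have

$$\nabla\Psi=\nabla\varphi+\nabla\tau\,w,\qquad w_i=\rho+2\rho^2(\tau_i-t),\qquad\sum_iw_i=l\rho.\tag{4}$$

The starting set is

$$\Sigma_\rho=\{\theta\in M\cap\operatorname{int}B:\ c>0,\ Q_\rho<lt_0+1/\rho\}.$$

It is open in $M$. Under Assumption 1 it contains $B\cap\Omega_1(t)$ for $0<t\le t_0$. It is nonempty, because by linear independence every point of $\Omega$ is a limit of points with $c>0$ and $L=0$.

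Choose a nondecreasing $C^\infty$ function $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega>0$ on $(0,\infty)$, and $\omega=1$ on $[1,\infty)$.

**The descent field.** For $\theta\in O$, determine $(d,\mu,\beta)$ from

$$d+\nabla\Psi-\nabla c\,\mu-\nabla L\,\beta=0,\qquad\nabla L^Td=0,\qquad\nabla c_j^Td=-c_j\mu_j+\omega(-\mu_j).\tag{5}$$

Eliminating $d$ gives $Jz-(\omega(-\mu),0)=A^T\nabla\Psi$ for $z=(\mu,\beta)$, with $\omega$ acting componentwise. The left side is the gradient of a strongly convex function of $z$. So the solution exists and is unique, and it is $C^{r-1}$ in $\theta$ by the implicit function theorem. By (5),

$$R:=-\nabla\Psi^Td=|d|^2+\sum_jc_j\mu_j^2+\sum_j(-\mu_j)\,\omega(-\mu_j).\tag{6}$$

All terms on the right are nonnegative when $c\ge0$. Consequently, a point of $M$ with $c\ge0$ and $t=R=0$ satisfies (3) with $w=\rho e$.

**The exchange directions.** Let $\delta^i$ have the entry $1$ at the position of $u_i$ in $(c,L)$, the entry $-1$ at the position of $v_i$, and zeros elsewhere. Put $\nu^i=J^{-1}\delta^i$ and $K_i=A\nu^i$. These are $C^{r-1}$ on $O$ and do not depend on $\rho$ or $\lambda$. They satisfy

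$$\nabla c_j^TK_i=\delta^i_j-c_j\nu^i_j,\qquad\nabla L^TK_i=0.\tag{7}$$

Write $X_i$ for differentiation along $K_i$, and let $D_i=X_i\Psi$.

**The path.** On $U=\{\theta\in O:t(\theta)>0\}$ define the nonnegative functions

$$\chi=\omega\Big(\frac Rt-1\Big),\qquad\kappa_i=(1-\chi)\,\tau_i\,\omega\Big(\frac{\tau_i}t-\frac12\Big).$$

The *path* from $\theta^{(0)}\in\Sigma_\rho$ is the maximal solution $\theta(\sigma)$, $\sigma\ge0$, in $U$ of

$$\theta'=V(\theta):=\chi\,d-\sum_{i=1}^l\kappa_iD_iK_i,\qquad\theta(0)=\theta^{(0)}.\tag{8}$$

The field $V$ is $C^{r-1}$ on $U$, so the path is $C^r$. Note that

$$\chi>0\iff R>t,\qquad\qquad\kappa_i>0\ \Longrightarrow\ R<2t\ \text{ and }\ \tau_i>t/2.\tag{9}$$

**Lemma 4.1.** *Along every path, $L=0$, $c>0$, and*

$$\Psi'=-\chi R-\sum_i\kappa_iD_i^2\le0.\tag{10}$$

*A path that stays in a compact subset of $O$ is defined on $[0,\infty)$ and has bounded speed.*

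*Proof.* By (5) and (7), $\nabla L^TV=0$ and

$$c_j'=\chi\big(-c_j\mu_j+\omega(-\mu_j)\big)-\sum_i\kappa_iD_i\big(\delta^i_j-c_j\nu^i_j\big).$$

While $c>0$ we have $0\le\kappa_i\le u_iv_i$. Moreover, $\delta^i_j\ne0$ only if $c_j$ is $u_i$ or $v_i$. Hence, on a compact subset of $O$, the speed is bounded and $c_j'\ge-Cc_j$.

It follows that $c_j(\theta(\sigma))\ge c_j(\theta^{(0)})\exp(-C\sigma)$. So $c$ stays positive, and a path confined to a compact subset of $O$ stays in a compact subset of $U$ on bounded intervals. Such a path is defined for all $\sigma\ge0$. Finally, (10) follows from (6) and (8). ∎

Put $\varepsilon=\rho^{-3/4}$. We call a path *admissible* if each of its points satisfies the following three conditions, where $\delta_{ik}$ is the Kronecker symbol.

- **(T0)** $\theta\in\operatorname{int}B$, and $J-\rho^{-1}I$ is positive definite.
- **(T1)** If $R\le2t$, then $t<\varepsilon^2$, and $u_i+v_i<\varepsilon$ for every $i$ with $\tau_i\ge t/2$.
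- **(T2)** If $t\le2\varepsilon^2$, $u_i+v_i\le2\varepsilon$ and $u_k+v_k\le2\varepsilon$, then $|X_kD_i+2\rho\delta_{ik}|<\rho/l$.

We first show that all paths are admissible when $\rho$ is large. Let $C_f=\max_k(\max_Bf_k-\min_Bf_k)$ and

$$W_\rho=\{\theta\in B:\ c\ge0,\ L=0,\ Q_\rho\le lt_0+(1+C_f)/\rho\}.$$

These compact sets decrease to $\Omega$ as $\rho\to\infty$. Under Assumption 1, fix a compact neighborhood $N$ of $\Omega$ in $O\cap\operatorname{int}B$. For large $\rho$ we have $W_\rho\subset N$, and (T0) holds on $N$.

**Lemma 4.2.** *Under Assumption 1, for all large $\rho$ and all $\lambda$, condition (T1) holds on $W_\rho\cap\{t>0\}$.*

*Proof.* Otherwise there is a sequence of violating triples $(\rho,\lambda,\theta)$ with $\rho\to\infty$ and $R\le2t$. We may assume that $\theta\to\bar\theta\in\Omega$. All estimates refer to this sequence.

By (6), $d$ is bounded and $c_j\mu_j^2\le2t$. So $\mu_j$ is bounded whenever $c_j(\bar\theta)>0$. By (4) and (5),

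$$\nabla c\,\mu-\nabla\tau\,w+\nabla L\,\beta=O(1).\tag{11}$$

*Case (a): $t(\bar\theta)>0$.* Only constraints $g_j$ can be active at $\bar\theta$. Then (11) and (B2) show that $w$ is bounded. This contradicts $\sum_iw_i=l\rho$.

*Case (b): $t(\bar\theta)=0$.* Passing to a subsequence, let a fixed index $k$ maximize $\tau_i$. By (4), $w_k\ge\rho$ and $|w_i|\le lw_k$ for all $i$.

Write $\nabla c\,\mu-\nabla\tau\,w=\nabla c\,\gamma$, where

$$\gamma_{u_i}=\mu_{u_i}-w_iv_i,\qquad\gamma_{v_i}=\mu_{v_i}-w_iu_i,$$

and $\gamma_j=\mu_j$ for the constraints $-g_j$.

If $u_i(\bar\theta)>0$, then $|w_i|v_i=|w_i|\tau_i/u_i=O(w_k\tau_k)$. The same holds with $u_i$ and $v_i$ interchanged. Thus $\gamma_j=O(1+w_k\tau_k)$ for every constraint that is inactive at $\bar\theta$. By (11) and (B3), this bound holds for all $j$.

Now let $\tau_i\ge t/2$. Then $\mu_{u_i}^2\le2t/u_i\le4v_i$, and likewise $\mu_{v_i}^2\le4u_i$. Hence

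$$|w_i|(u_i+v_i)=O(1+w_k\tau_k).\tag{12}$$

We have $\tau_k\le\frac12\sqrt{\tau_k}\,(u_k+v_k)=o(u_k+v_k)$. So (12) with $i=k$ yields $w_k(u_k+v_k)=O(1)$. It follows that $w_k\tau_k=O(1)$ and $t\le\tau_k=O(\rho^{-2})$.

Then $w_i=\rho+O(1)$ for all $i$, and (12) gives $u_i+v_i=O(\rho^{-1})$ whenever $\tau_i\ge t/2$. So (T1) holds far out in the sequence, a contradiction. ∎

**Lemma 4.3.** *Under Assumption 1, for all large $\rho$ and all $\lambda$, condition (T2) holds on $W_\rho$.*

*Proof.* The constants below depend only on the data on $N$. By (7),

$$X_i\tau_j=\delta_{ij}(v_i-u_i)-\tau_jq_{ij},$$

where the functions $q_{ij}$ are $C^1$ and independent of $\rho$ and $\lambda$. Under the premises of (T2), we have $0\le\tau_j\le2l\varepsilon^2$ for all $j$. Therefore $X_i\tau_j$ and $X_k\tau_j$ are $O(\varepsilon)$. Differentiating once more and using (7), we obtain

$$X_kX_i\tau_j=-2\delta_{ij}\delta_{ik}+O(\varepsilon).$$

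By (4), $w_j=\rho+O(\rho^2\varepsilon^2)$ and $X_kw_j=O(\rho^2\varepsilon)$. Hence

$$X_kD_i=X_kX_i\varphi+\sum_j(X_kw_j)(X_i\tau_j)+\sum_jw_jX_kX_i\tau_j=-2\rho\delta_{ik}+O(\rho^{1/2}).$$

The error is smaller than $\rho/l$ for large $\rho$. ∎

**Theorem 4.4.** *Under Assumption 1 there is $\rho_0\ge1$ such that, for $\rho\ge\rho_0$ and $\lambda\in\Lambda^{++}$, the path from every point of $\Sigma_\rho$ is defined on $[0,\infty)$, stays in $W_\rho$, and is admissible.*

*Proof.* Choose $\rho_0$ so that, for $\rho\ge\rho_0$, we have $W_\rho\subset N$, (T0) holds on $N$, and Lemmas 4.2 and 4.3 apply.

While the path is in $B$, (10) gives $Q_\rho(\theta(\sigma))\le Q_\rho(\theta^{(0)})+C_f/\rho$. So the path lies in $W_\rho\subset\operatorname{int}B$ and cannot reach $\partial B$. Lemmas 4.1–4.3 complete the proof. ∎

The next two lemmas hold for every $\rho\ge1$. By (T0), an admissible path stays in a compact subset of $O$. It is therefore defined on $[0,\infty)$, and it has limit points as $\sigma\to\infty$. These lie in $M$ and satisfy $c\ge0$.

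**Lemma 4.5.** *Let $\bar\theta$ be a limit point of an admissible path.*

*(a) $R(\bar\theta)\le t(\bar\theta)$.*

*(b) Suppose that $t(\bar\theta)>0$, or that $f,g,F,G$ are all real analytic, or that they are all semialgebraic. Then the path has finite length and converges to $\bar\theta$.*

*Proof.* (a) Suppose that $R(\bar\theta)>t(\bar\theta)$. Then $\chi R$ is bounded below by a positive constant at the points of the path in some ball about $\bar\theta$. The speed is bounded, so the path spends infinite time in that ball. By (10), $\Psi\to-\infty$, which is impossible on $B$.

(b) Let $\Delta(\sigma)=\Psi(\theta(\sigma))-\Psi(\bar\theta)$. This function decreases to $0$. Constants $C$ may now depend on $\rho$, $\lambda$ and $\bar\theta$.

*Step 1: localization.* We have $t(\bar\theta)\le\varepsilon^2$. Indeed, if $t(\bar\theta)>0$, then nearby points of the path satisfy $R\le2t$ by (a), and (T1) applies to them.

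Let $\mathcal I=\{i:(u_i+v_i)(\bar\theta)\le\varepsilon\}$. Choose a closed ball $B'\subset O$ about $\bar\theta$ on which

$$t\le2\varepsilon^2,\qquad u_i+v_i\le2\varepsilon\quad(i\in\mathcal I),\qquad u_i+v_i>\varepsilon\quad(i\notin\mathcal I).$$

By (9), (T1) and (T2), the points of the path in $B'$ satisfy

$$\kappa_i=0\quad(i\notin\mathcal I),\qquad|X_kD_i+2\rho\delta_{ik}|\le\rho/l\quad(i,k\in\mathcal I).\tag{13}$$

*Step 2: a length estimate.* Suppose the path lies in $B'$ during $[\sigma_1,\sigma_2]$. Put $\ell=\sum_i\kappa_i|D_i|$. From (8), (13) and $|d|\le\sqrt R$ we get

$$|D_i'-2\rho\kappa_iD_i|\le\frac\rho l\,\ell+C\chi\sqrt R\qquad(i\in\mathcal I).$$

For $\eta>0$ consider the Lipschitz function

$$S_\eta(\sigma)=\sum_{i\in\mathcal I}\min\{|D_i(\theta(\sigma))|,\eta\}.$$

Almost everywhere, its $i$-th term has derivative $\operatorname{sign}(D_i)D_i'$ if $0<|D_i|<\eta$, and derivative $0$ otherwise. Therefore

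$$S_\eta'\ge2\rho\sum_{|D_i|<\eta}\kappa_i|D_i|-\rho\ell-C\chi\sqrt R\ge\rho\ell-\frac{2\rho}\eta\sum_i\kappa_iD_i^2-C\chi\sqrt R.$$

Integrate, using $0\le S_\eta\le l\eta$ and (10):

$$\rho\int_{\sigma_1}^{\sigma_2}\ell\le l\eta+\frac{2\rho}\eta\Delta(\sigma_1)+C\int_{\sigma_1}^{\sigma_2}\chi\sqrt R.$$

Take the infimum over $\eta$. Since $|\theta'|\le\chi\sqrt R+C\ell$, we obtain

$$\int_{\sigma_1}^{\sigma_2}|\theta'|\le C\sqrt{\Delta(\sigma_1)}+C\int_{\sigma_1}^{\sigma_2}\chi\sqrt R.\tag{14}$$

*Step 3: the last integral.* Suppose first that $t(\bar\theta)>0$. Shrink $B'$ so that $t\ge t(\bar\theta)/2$ on it. By (9), $\chi>0$ implies $R>t(\bar\theta)/2$. Hence $\chi\sqrt R\le C\chi R$, and by (10) the last integral in (14) is at most $C\Delta(\sigma_1)$.

Suppose instead that the data are analytic or semialgebraic. Then so is the following function of independent variables:

$$\Phi(\theta,\zeta,\mu,\beta)=\Psi(\theta)-\sum_j\mu_j\big(c_j(\theta)-\zeta_j^2\big)-\beta^TL(\theta).$$

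For $\theta\in M$ with $c\ge0$, evaluate it at $(\theta,\sqrt{c(\theta)},\mu(\theta),\beta(\theta))$, which depends continuously on $\theta$. At this point

$$\Phi=\Psi,\qquad|\nabla\Phi|^2=|d|^2+4\sum_jc_j\mu_j^2\le4R.$$

After shrinking $B'$, Lemma 3.4 gives $\Delta^\vartheta\le C\sqrt R$. Thus $\chi\sqrt R\le-C\Delta'\Delta^{-\vartheta}$ while $\Delta>0$. Once $\Delta=0$, we have $\chi\sqrt R=0$ by (10). So the last integral in (14) is at most $C\Delta(\sigma_1)^{1-\vartheta}$.

*Step 4: convergence.* In both cases the bound in (14) tends to $0$ as $\sigma_1\to\infty$, uniformly in $\sigma_2$. Choose $\sigma_1$ so that this bound and $|\theta(\sigma_1)-\bar\theta|$ are both less than half the radius of $B'$. Then the path never leaves $B'$ after $\sigma_1$, and its length is finite. Hence it converges, and its limit is $\bar\theta$. ∎

**Lemma 4.6.** *Fix $\rho\ge1$ and $\lambda\in\Lambda^{++}$. The points of $\Sigma_\rho$ whose paths are admissible and have a limit point with $t>0$ form a null set.*

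*Proof.* By Lemma 4.5, such a path converges to a point $\bar\theta\in M\cap U$ with $R(\bar\theta)\le t(\bar\theta)$. So $V(\bar\theta)=0$ and $\chi(\bar\theta)=0$. The identity $\nabla\Psi^TV=-\chi R-\sum_i\kappa_iD_i^2$ then gives $\kappa_iD_i=0$ at $\bar\theta$ for every $i$.

The functions $\chi$ and $\kappa_i$ are nonnegative and $C^1$ on the open set $U$, so their gradients vanish at their zeros. Hence $\nabla\chi=0$ and $D_i\nabla\kappa_i=0$ at $\bar\theta$. The linearization of $V$ is therefore

$$\xi\longmapsto-\sum_i\kappa_i(\nabla D_i^T\xi)K_i.$$

Each $K_i$ is tangent to $M$, so the trace of this map on $T_{\bar\theta}M$ is $-\sum_i\kappa_iX_iD_i$. By continuity, (13) holds at $\bar\theta$. Thus the trace is at least $\rho\sum_i\kappa_i$.

This number is positive, because $\kappa_k>0$ for an index with $\tau_k\ge t$. So some eigenvalue has positive real part, and Lemma 3.3 applies on $M\cap U$. ∎

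**Theorem 4.7.** *Let $f,g,F\in C^r$ and $G\in C^{r+1}$ with $r\ge2$, and let (B1)–(B3) hold. There is $\rho_0$ such that, for every $\rho\ge\rho_0$, every $\lambda\in\Lambda^{++}$ and almost every $\theta^{(0)}\in\Sigma_\rho$, the following statements hold.*

1. *Equation (8) defines a $C^r$ path on $[0,\infty)$ with $L=0$ and $c>0$. The path and its multipliers $w,\mu,\beta$ are bounded.*
2. *We have $t(\theta(\sigma))\to0$. The limit set of $(\theta,w,\mu,\beta)$ is nonempty, and each of its points is feasible for (2) and solves (3) with the given $\lambda$.*
3. *If $f,g,F,G$ are all real analytic or all semialgebraic, the path has finite length and converges to a single K-K-T point.*

*If in addition $u+v>0$ on $\Omega$, then $\rho_0$ can be chosen so that these statements hold for every $\theta^{(0)}\in\Sigma_\rho$.*

*Proof.* Take $\rho_0$ from Theorem 4.4. Statement 1 follows, because the multipliers are continuous functions of $\theta\in O$.

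Outside the null set of Lemma 4.6, every limit point has $t=0$. By Lemma 4.5(a) it also has $R=0$. Now (4)–(6) give statement 2, and Lemma 4.5(b) gives statement 3.

Suppose finally that $u+v>0$ on $\Omega$. For large $\rho$, compactness gives $u_i+v_i>\varepsilon$ on $W_\rho$ for all $i$. Some index always has $\tau_i\ge t$, so (T1) forces $R>2t$ along every path. By Lemma 4.5(a), no limit point has $t>0$. Hence the exceptional set is empty. ∎

**Remark 2.** Assume the hypotheses of [21] in the form used there, with uniform boundedness and with (A3) also at $t=0$. By Remark 1, the last sentence of Theorem 4.7 applies. The path from every point of $\Omega_1(1)$ then has only solutions of the K-K-T system of [21] as limit points. Conditions (A1), (A2), (A5) and connectedness play no part.

For starts close to feasibility, (B2) is automatic.

**Corollary 4.8.** *Suppose that the feasible set $\Omega_2(0)$ is nonempty and compact, and that MPEC-LICQ holds at each of its points. Let $B$ contain it in its interior. Then Theorem 4.7 applies for all sufficiently small $t_0>0$.*

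*Proof.* As $t_0\downarrow0$, the compact sets $\Omega$ decrease to $\Omega_2(0)$. This gives (B1), and (B3) is assumed.

Suppose that (B2) fails along points $\theta\to\bar\theta\in\Omega_2(0)$ with $t(\theta)>0$. Write the nontrivial linear relations as $\nabla c\,\gamma+\nabla L\,\beta=0$. Here $\gamma_{u_i}=a_iv_i$ and $\gamma_{v_i}=a_iu_i$, where $a_i$ is the coefficient of $\nabla\tau_i$. Since $u,v>0$, we have $(\gamma,\beta)\ne0$, and we normalize it to unit length.

If $u_i(\bar\theta)>0$, then $\gamma_{u_i}=\gamma_{v_i}v_i/u_i\to0$. The same holds with $u_i$ and $v_i$ interchanged. If $g_j(\bar\theta)<0$, then eventually $\gamma_j=0$. A limit point of $(\gamma,\beta)$ thus contradicts MPEC-LICQ at $\bar\theta$. ∎

## 5. The path-following algorithm and examples

Conditions (T0)–(T2) contain no unknown constants, so $\rho_0$ need not be known in advance. The following procedure is idealized: it assumes that (8) is followed and monitored exactly.

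**Algorithm 5.1.**

*Step 1.* Choose $\lambda\in\Lambda^{++}$ and set $\rho=1$.

*Step 2.* Draw $\theta^{(0)}$ from a distribution on $\Sigma_\rho$ that has a density.

*Step 3.* Follow (8). If a point of the path violates (T0), (T1) or (T2), double $\rho$ and return to Step 2.

**Proposition 5.2.** *Under Assumption 1, the parameter is doubled at most $\lceil\log_2\rho_0\rceil$ times. With probability one, the last path has properties 1–3 of Theorem 4.7.*

*Proof.* The bound follows from Theorem 4.4. The last path is admissible. With probability one, none of the finitely many draws lies in the corresponding null set of Lemma 4.6. The proof of properties 1–3 used only these two facts. ∎

The first example shows that (B3) cannot simply be deleted.

**Example 5.3.** Let $n=p=1$ and $m=l=2$, and take

$$f=2y_1-y_2-\tfrac12x,\qquad g=x^2-1,\qquad F=y-xe,\qquad G=-y.$$

The set $\Omega_2(t)$ is the arc

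$$y_i=\tfrac12\big(x+\sqrt{x^2+4t}\big),\qquad u_i=y_i-x,\qquad|x|\le1.$$

Conditions (A1), (A2) and (A4) of [21] are immediate. For $t>0$ the Jacobian of $(L,\tau)$ with respect to $(y,u)$ is nonsingular, and $\nabla g\neq0$ where $g=0$. So (A3) holds.

The normal cone condition asks that the normal cone attached at each point of $\Omega_2(1)$ contain no other point of that set. Every coordinate of $\theta(x)\in\Omega_2(1)$ is monotone in $x$. Hence $(\theta(\tilde x)-\theta(x))^T\frac{d\theta}{dx}(x)$ has the sign of $\tilde x-x$. The inner product of a normal vector with $\frac{d\theta}{dx}(x)$ is zero for $|x|<1$, nonnegative at $x=1$, and nonpositive at $x=-1$. So the condition holds.

On the feasible set $f=|x|/2$, so only the origin could be a K-K-T point. At the origin, multiply (3) by the vector whose $y_2$- and $u_2$-components are $1$ and whose other components are $0$. This gives $-1=\mu_{u_2}+\mu_{v_2}\ge0$.

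Thus there is no feasible K-K-T point. Any limit point at $t=0$ of the path of [21] is feasible, so [21, Theorem 4.4] is false under its printed hypotheses.

**Example 5.4.** Let $n=2$ and $m=l=1$, let $f$ be any $C^2$ map, and take

$$g=(1-|x|^2,\ |x|^2-4),\qquad F=y-x_1,\qquad G=-y.$$

Conditions (B1) and (B2) hold with $t_0=1$, as in Example 5.3. Condition (B3) is clear where $u+v>0$. Where $u=v=0$, we have $x_1=0$, and the gradient of an active $g_j$ points along $x_2$. So (B3) holds there too, and Theorem 4.7 applies.

Strict complementarity fails at $x_1=0$. The normal cone condition also fails: if $\theta\in\Omega_2(1)$ lies over $x=(0,1)$, then $\theta+\nabla g_1(\theta)$ is the point of $\Omega_2(1)$ over $(0,-1)$.

Finally, we explain why a differential equation is used. The usual argument employs a map with nonzero degree at $t=1$ and a compact zero set, all of whose zeros at $t=0$ are K-K-T points. Consider, for $|b|\le2$, the problems with scalar data

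$$f_b=\tfrac12x^2-bx+x-2y,\qquad g=x^2-16,\qquad F=y-x,\qquad G=-y.$$

They satisfy (B1)–(B3) and, as in Example 5.3, the normal cone condition.

**Proposition 5.5.** *Let $Y\subset\mathbb R^k$ be open and let $\pi:Y\to\mathbb R$ be continuous. Let $H:Y\times[0,1]\times[-2,2]\to\mathbb R^k$ be continuous with compact zero set, and suppose that $\deg(H(\cdot,1,0),Y,0)\ne0$. Then, for some $b$, the map $H(\cdot,0,b)$ has a zero $z$ such that $\pi(z)$ is not the $x$-coordinate of a K-K-T point for $f_b$.*

*Proof.* On the feasible set, $f_b=\frac12x^2-bx-|x|$. There are feasible descent directions at $x=0$ and at $x=\pm4$. So every K-K-T point has $x=b+1>0$ or $x=b-1<0$.

By homotopy invariance of the degree and Lemma 3.5, a connected set of zeros $(z,b)$ of $H(\cdot,0,\cdot)$ meets both $b=-2$ and $b=2$. If all of them gave K-K-T points, the continuous function $\pi(z)-b$ would take only the values $\pm1$ on this set. It would equal $-1$ at $b=-2$ and $+1$ at $b=2$. This contradicts connectedness. ∎

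## 6. Conclusion

Under boundedness, linear independence on the smoothed sets, and MPEC-LICQ, a large fixed penalty parameter yields a smooth interior path whose limit points are strongly stationary for almost every start. The normal cone condition and the structural assumptions of [21] on the lower level are not needed, and degenerate feasible points are allowed.

We have proved convergence to a single K-K-T point only for analytic or semialgebraic data. The analysis of a discretized version of (8), numerical experiments, and problems without MPEC-LICQ are left for future work.

## References

[1] A. Allibhoy and J. Cortés, Control barrier function based design of gradient flows for constrained nonlinear programming, arXiv:2204.01930.

[2] M. Anitescu, P. Tseng and S. J. Wright, Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties, *Math. Program.*, 110 (2007), 337–371.

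[3] J. Bolte, A. Daniilidis and A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.*, 17 (2007), 1205–1223.

[4] S. N. Chow, J. Mallet-Paret and J. A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, *Math. Comp.*, 32 (1978), 887–899.

[5] R. Fletcher, S. Leyffer, D. Ralph and S. Scholtes, Local convergence of SQP methods for mathematical programs with equilibrium constraints, *SIAM J. Optim.*, 17 (2006), 259–286.

[6] C. Hansknecht, J. Niederer and A. Potschka, A flow-based method for problems with vanishing constraints, arXiv:2602.23830.

[7] X. M. Hu and D. Ralph, Convergence of a penalty method for mathematical programming with complementarity constraints, *J. Optim. Theory Appl.*, 123 (2004), 365–390.

[8] Z. Hu, X. Liu, S. Zeng and J. Zhang, Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints, arXiv:2609.29888.

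[9] I. Karafyllis, Feedback stabilization methods for the solution of nonlinear programming problems, arXiv:1211.1123.

[10] S. Lämmel and V. Shikhman, Solving mathematical programs with complementarity constraints by disjunctive regularizations, arXiv:2605.29757.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.*, 176 (2019), 311–337.

[12] J. Leray and J. Schauder, Topologie et équations fonctionnelles, *Ann. Sci. École Norm. Sup.*, 51 (1934), 45–78.

[13] A. Nurkanović and S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835.

[14] O. Ogunleye, G. Yao, J. Zhang and M. Bui, A homotopy framework for constrained multiobjective optimization, arXiv:2605.00003.

[15] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.*, 11 (2001), 918–936.

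[16] S. Scholtes and M. Stöhr, How stringent is the linear independence assumption for mathematical programs with complementarity constraints?, *Math. Oper. Res.*, 26 (2001), 851–863.

[17] M. Shub, *Global Stability of Dynamical Systems*, Springer, New York, 1987.

[18] W. Song and G. M. Yao, Homotopy method for a general multiobjective programming problem, *J. Optim. Theory Appl.*, 138 (2008), 139–153.

[19] K. Tanabe, A geometric method in nonlinear programming, *J. Optim. Theory Appl.*, 30 (1980), 181–210.

[20] J. J. Ye and Q. J. Zhu, Multiobjective optimization problem with variational inequality constraints, *Math. Program.*, 96 (2003), 139–160.

[21] C. Zhang, S. Zhang and Q. Liu, Homotopy method for a class of multiobjective optimization problems with equilibrium constraints, *J. Ind. Manag. Optim.*, 13 (2017), 81–92.

[22] X. Zhao, S. G. Zhang, Y. T. Yang and Q. H. Liu, Homotopy method for a general multiobjective programming problem under generalized quasinormal cone condition, *Abstr. Appl. Anal.*, 2012, Art. ID 591612.
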